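\documentclass{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ind}[1]{\mathbf 1_{\{#1\}}}
\newcommand{\cqfd}{\hfill$\blacksquare$}
\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{lemma}{\sc Lemma}[section]
\newtheorem{proposition}{\sc Proposition}[section]
\newtheorem{remark}{\sc Remark}[section]

\begin{document}

\title{A short proof and a correction of the null limit\\
of a CUSUM test for panel data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note concerns the limit theorem of Boutahar, Ghattas and Pommeret for a
test of change in the link between two panels. As printed, the theorem has a
three-line proof, because two of its assumptions are incompatible. Once the
faulty normalization is repaired, the announced limit is false. We prove a
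corrected theorem, for independent and for paired panels, under explicit
additional conditions. The proof rests on one elementary lemma and uses no
central limit theorem for sample quantiles.

\medskip\noindent
\textbf{keywords} CUSUM, exchangeability, order statistics, panel data
\end{abstract}

\section{Introduction}

Two distributions can be compared through the increasing map that carries one
onto the other. The empirical version of this map was studied in \cite{dok},
and tests for the equality of two such maps are given in \cite{bp}. For data
collected over time, a CUSUM test for the mean of a heteroskedastic Gaussian
series is treated in \cite{bou}, and the monitoring of a sequence of sampled
distributions in \cite{hkw}.

Boutahar, Ghattas and Pommeret \cite{bgp} observe, at each date
$t=1,\dots,n$, an i.i.d.\ sample $(X_{i,t})_{1\le i\le N_x}$ and an i.i.d.\
sample $(Y_{i,t})_{1\le i\le N_y}$. These have distribution functions
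$F_t,G_t$, densities $f_t,g_t$ and supports $\mathcal X,\mathcal Y$. An
increasing map $h_t$ carries the second law onto the first, and the null
hypothesis is
\[
H_0:\quad h_t=h\ \text{ for all } t .
\]
Their main theorem says that a weighted integral of CUSUM statistics converges
to a multiple of the supremum of the absolute value of a Brownian bridge. Their
argument combines a central limit theorem for quantiles, conditional
characteristic functions, a Gaussian representation of the estimation errors
and the results of \cite{bou}. We know of no other proof. (We have not seen the
text of the later article \cite{bgp13} by the same authors.)

We first prove this theorem exactly as printed. It holds vacuously, so we also
treat the statement that was presumably intended. That statement is false, and
we replace it by a correct one. The simplification comes from the fact that
summing over $t$ already produces a Gaussian limit. At a single date one
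therefore needs moment estimates only, and no asymptotic normality.

Three ideas are borrowed. The sandwich argument that linearizes an order
statistic is due to Ghosh \cite{gho}. Ranking one extra observation among the
others is the basic device of conformal prediction \cite{vgs}; here it bounds a
bias. The passage from finite-dimensional laws to integrals under uniform
integrability is classical (see \cite{ck}). All three arguments are written out
below.

Section 2 contains the two theorems and their proofs. Section 3 shows that the
corrected limit differs from the announced one, and Section 4 sums up.

\section{The test statistic}

The sizes $N_x$ and $N_y$ tend to infinity with $n$. Define $m$ by
$1/m=1/N_x+1/N_y$. Let $\widehat F_t,\widehat G_t$ be the empirical
distribution functions at date $t$. For $x\in\mathcal Y$, the estimator of
$h_t(x)$ is the order statistic
\[
\widehat h_t(x)=X_{(K),t},\qquad K\in\{1,\dots,N_x\},\quad
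|K-N_x\widehat G_t(x)|\le1,
\]
where $K$ is given by any fixed rounding rule. Let $\bar h(x)$ and
$\widehat\sigma_n^2(x)$ be the empirical mean and variance (with divisor $n$)
of $\widehat h_1(x),\dots,\widehat h_n(x)$, and put
\[
B_n(\tau,x)=\frac1{\sqrt n\,\widehat\sigma_n(x)}
\sum_{t=1}^{[n\tau]}\bigl(\widehat h_t(x)-\bar h(x)\bigr),\qquad
A_n(x)=\sup_{0\le\tau\le1}|B_n(\tau,x)|,
\]
with $0/0=0$. For a square integrable weight $w$ the statistic is
\[
S_n(w)=\int w(x)A_n(x)\,dx .
\]
All integrals are over $\mathcal Y$, where $B_n$ is defined. With
$\sigma_t^2(x)=G_t(x)(1-G_t(x))/f_t^2(h_t(x))$, the assumptions of \cite{bgp}
are the following.
\begin{itemize}
\item Assumption 1. The ratio $N_x/(N_x+N_y)$ converges.
\item Assumption 2. For all $t$, $f_t\ge\gamma_1>0$ on $\mathcal X$ and
$g_t\ge\gamma_2>0$ on $\mathcal Y$.
\item Assumption 3. For each $x$, $n^{-1}\sum_{t\le n}\sigma_t^2(x)/m$ has a
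finite positive limit.
\item Assumption 4. $n/m\to0$.
\end{itemize}
Let $B$ be a Brownian bridge and $B_\infty=\sup_\tau|B(\tau)|$.

\begin{theorem}[Theorem 2.1 of \cite{bgp}]\label{printed}
Under $H_0$ and Assumptions 1--4, $S_n(w)$ converges in distribution to
$B_\infty\int w(x)\,dx$.
\end{theorem}

\paragraph{Proof}
Assumption 2 gives $\sigma_t^2(x)\le1/(4\gamma_1^2)$. The average in
Assumption 3 is thus at most $1/(4\gamma_1^2m)\to0$ and cannot have a positive
limit. No model satisfies the hypotheses, so the implication holds.\cqfd

\medskip
The natural repair is to delete the factor $1/m$. This is also what
Assumption 3 amounts to if $N_x$ and $N_y$ are held fixed in it.
\begin{itemize}
\item Assumption 3$'$. For each $x$, $n^{-1}\sum_{t\le n}\sigma_t^2(x)$ has a
finite positive limit.
\end{itemize}
We show in Section 3 that Theorem \ref{printed} is then false. To state what is
true we add two assumptions.
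\begin{itemize}
\item Assumption 5. The supports are intervals, which we take open, and the
$f_t$ have a common Lipschitz constant on $\mathcal X$.
\item Assumption 6. Data from different dates are independent. The two panels
are either independent or paired. In the paired case $N_x=N_y$, the pairs
$(X_{i,t},Y_{i,t})_{i\ge1}$ are i.i.d.\ for each $t$, and the correlation of
$\ind{Y_{1,t}\le x}$ with $\ind{X_{1,t}\le h(x)}$ is at most some constant
less than $1$, uniformly in $t$ and $x$.
\end{itemize}

\begin{remark}
The proof in \cite{bgp} uses smoothness in its delta method, and independence
over time when it takes the errors to be a white noise. Assumptions 5 and 6
give precise and uniform versions of these requirements.
\end{remark}

Under $H_0$ let $\eta_t(x)=\ind{Y_{1,t}\le x}-\ind{X_{1,t}\le h(x)}$ and
\[
\Gamma_t(x,y)=\frac{\E[\eta_t(x)\eta_t(y)]}{2f_t(h(x))f_t(h(y))}.
\]
Since $F_t\circ h=G_t$, for independent panels we have
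\begin{equation}\label{indep}
\Gamma_t(x,y)=\frac{G_t(x\wedge y)-G_t(x)G_t(y)}{f_t(h(x))f_t(h(y))},
\qquad \Gamma_t(x,x)=\sigma_t^2(x).
\end{equation}
By Assumptions 2 and 5 both supports are bounded. Let $\delta(x)$ be the
distance from $x$ to the nearer endpoint of $\mathcal Y$. Weak convergence in
the Skorohod topology is written $\Longrightarrow$.

\begin{theorem}\label{main}
Suppose that $H_0$ and Assumptions 2, 4, 5 and 6 hold.

(a) If $x\in\mathcal Y$ and $n^{-1}\sum_{t\le n}\Gamma_t(x,x)$ converges, then
$B_n(\cdot,x)\Longrightarrow B$, and so $A_n(x)\xrightarrow{d}B_\infty$.

(b) Suppose that $n^{-1}\sum_{t\le n}\Gamma_t(x,y)\to\Gamma(x,y)$ for all
$x,y\in\mathcal Y$, and that $w$ is square integrable with
\begin{equation}\label{weight}
\sqrt{n/m}\int_{\{\delta\ge1/n\}}|w(x)|\,\delta(x)^{-1/2}\,dx\to0 .
\end{equation}
Then
\[
S_n(w)\xrightarrow{d}S(w)=\int w(x)A(x)\,dx,\qquad
A(x)=\sup_{0\le\tau\le1}|B(\tau,x)|,
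\]
where the $B(\cdot,x)$ are jointly Gaussian Brownian bridges with
\[
\E[B(\tau,x)B(\tau',y)]=(\tau\wedge\tau'-\tau\tau')\rho(x,y),\qquad
\rho(x,y)=\frac{\Gamma(x,y)}{\sqrt{\Gamma(x,x)\Gamma(y,y)}} .
\]
\end{theorem}

\begin{remark}
For independent panels the hypothesis of (a) is Assumption 3$'$ at the point
$x$. Condition (\ref{weight}) follows from Assumption 4 if $w$ is bounded near
the endpoints of $\mathcal Y$, or if $w\in L^r$ for some $r>2$. By the
Cauchy--Schwarz inequality it holds for every square integrable $w$ if
$n\log n/m\to0$.
\end{remark}

Below, $c$ and $C$ are positive constants that do not depend on $n,t,x$, and
$n$ is large. Put $v_t(x)=G_t(x)(1-G_t(x))$. The $f_t$ are uniformly bounded,
being densities with a common Lipschitz constant on a bounded interval.
Assumptions 2 and 6 therefore give
\begin{equation}\label{bounds}
v_t(x)\ge\gamma_2\delta(x)/2,\qquad
c\,v_t(x)\le\Gamma_t(x,x)\le C\,v_t(x).
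\end{equation}

\begin{remark}
The limit $S(w)$ is well defined. By (\ref{bounds}), $\Gamma(x,x)>0$. The map
$h=F_1^{-1}\circ G_1$ is continuous and
$\E(\eta_t(x)-\eta_t(y))^2\le C|h(x)-h(y)|$, so the $\Gamma_t$ are
equicontinuous and $\rho$ is continuous. As $B(\cdot,x)-B(\cdot,y)$ has the law
of $\sqrt{2-2\rho(x,y)}\,B$, the process $A$ is continuous in probability. We
take a measurable version of it.
\end{remark}

We shall use two standard facts about independent centered random variables
$\xi_i$.
\begin{itemize}
\item Rosenthal's inequality \cite{ros} states that
$\E|\sum\xi_i|^{10}\le C\{(\sum\E\xi_i^2)^5+\sum\E|\xi_i|^{10}\}$. For a
binomial $(N,q)$ variable $\beta$ it gives
\begin{equation}\label{binom}
\|\beta/N-q\|_{10}\le C\bigl(\sqrt{q(1-q)/N}+1/N\bigr).
\end{equation}
\item The invariance principle (a case of \cite[Theorem 7.1.4]{ek}) concerns
vectors $\xi_{n,1},\dots,\xi_{n,n}$ in $\R^k$ with uniformly bounded fourth
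moments. If $n^{-1}\sum_{t\le n\tau}\Cov(\xi_{n,t})\to\tau\Sigma$ for every
$\tau\in[0,1]$, then $n^{-1/2}\sum_{t\le n\tau}\xi_{n,t}$ converges weakly to a
Brownian motion with covariance matrix $\Sigma$.
\end{itemize}

One lemma is needed. It compares the error at one date with its linear part:
\[
Z_t(x)=\sqrt m\,\bigl(\widehat h_t(x)-h(x)\bigr),\qquad
\ell_t(x)=\sqrt m\;\frac{\widehat G_t(x)-\widehat F_t(h(x))}{f_t(h(x))}.
\]
For both kinds of panels, $\E\ell_t(x)=0$ and
$\E[\ell_t(x)\ell_t(y)]=\Gamma_t(x,y)$.

\begin{lemma}\label{lem}
Under $H_0$ and Assumptions 2, 4, 5 and 6, uniformly in $t\le n$ and in $x$
with $\delta(x)\ge1/n$,
\[
\E Z_t^4\le Cv_t^2,\qquad \E(Z_t-\ell_t)^2=o(v_t),\qquad
|\E Z_t|\le C/\sqrt m .
\]
\end{lemma}

\paragraph{Proof}
We drop the index $t$. Let $p=G(x)$ and $s=\sqrt{v/m}$. By (\ref{bounds}) and
Assumption 4, $ms=v/s=\sqrt{mv}\to\infty$ uniformly. Let $\widehat H$ be the
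empirical distribution function of the uniform variables $U_i=F(X_i)$, and set
\[
D=U_{(K)}-p,\qquad L=K/N_x-\widehat H(p),\qquad
\Delta(z)=\widehat H(p+sz)-\widehat H(p)-sz .
\]
By Assumptions 2 and 5, the derivative of $Q=F^{-1}$ is bounded and Lipschitz,
uniformly in $t$. Since $Z=\sqrt m\,(Q(p+D)-Q(p))$, we have
$|Z|\le C\sqrt m\,|D|$ and
\[
Z=\sqrt m\,\bigl(Q'(p)D+O(D^2)\bigr),\qquad
\ell=\sqrt m\,\bigl(Q'(p)L+O(1/m)\bigr).
\]
As $s^2\le1/m=o(s)$, it suffices to prove that
\begin{equation}\label{goal}
\|D\|_4\le Cs,\qquad \|D-L\|_2=o(s),\qquad |\E D|\le C/m .
\end{equation}

The inequality $U_{(K)}\le u$ means that $\widehat H(u)\ge K/N_x$. Hence
\begin{equation}\label{switch}
D\le sz\iff L\le sz+\Delta(z).
\end{equation}
Moreover (\ref{binom}) gives, whenever $p+sz\in[0,1]$,
\begin{equation}\label{norms}
\|L\|_{10}\le Cs,\qquad \|\Delta(z)\|_{10}\le Cs\sqrt{(1+|z|)/(ms)} .
\end{equation}

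\emph{Fourth moment.} Let $z\ge1$. If $D>sz$, then $p+sz<1$ and
$L-\Delta(z)>sz$. If $D<-sz$, then $p-sz>0$ and $L-\Delta(-z)\le-sz$. By
(\ref{norms}) and Markov's inequality, $\PP(|D|>sz)\le Cz^{-5}$. This gives the
first claim of (\ref{goal}).

\emph{Linear part.} Fix $\varepsilon>0$ and an integer $J\ge1$. Since $s=o(v)$,
the bound (\ref{norms}) applies at the points $z=j\varepsilon$, $|j|\le J+2$.
With probability tending to one, $|\Delta(z)|<s\varepsilon$ at all of them. On
this event, (\ref{switch}) shows that for $|j|\le J$,
\[
(j-1)\varepsilon<L/s\le j\varepsilon\quad\text{implies}\quad
(j-2)\varepsilon<D/s\le(j+1)\varepsilon .
\]
Thus $\PP(|D-L|\ge2s\varepsilon)\le C(J\varepsilon)^{-10}+o(1)$, and
$(D-L)/s\to0$ in probability. This ratio is bounded in $L^4$, so the second
claim follows.

\emph{Bias.} Draw one more independent copy $(X_0,Y_0)$ of $(X_1,Y_1)$. Let $R$
be the rank of $U_0=F(X_0)$ among $U_0,\dots,U_{N_x}$, and let
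$G^+=N_y^{-1}\sum_{i=0}^{N_y}\ind{Y_i\le x}$. Then
\[
\E U_{(K)}=\PP(U_0<U_{(K)})=\PP(R\le K),\qquad |K/N_x-G^+|\le1/m .
\]
The rank $R$ is uniform on $\{1,\dots,N_x+1\}$ and independent of $G^+$. This
is clear for independent panels. For paired panels it holds because permuting
the $N_x+1$ pairs changes neither their joint law nor $G^+$. Since
$0\le G^+\le1+1/m$, conditioning on $G^+$ gives
\[
\PP(R/N_x\le G^+\pm1/m)=\E G^++O(1/m)=p+O(1/m).
\]
These two probabilities enclose $\PP(R\le K)$, which proves the third
claim.\cqfd

\paragraph{Proof of Theorem \ref{main}}
Let $\delta(x)\ge1/n$, and denote averages over $t\le n$ by a bar. Put
\[
V_n=m\widehat\sigma_n^2=\overline{Z^2}-(\overline Z)^2,\qquad
\mu_n=\E\overline{Z^2},\qquad
W_n(\tau,x)=\frac1{\sqrt n}\sum_{t=1}^{[n\tau]}(Z_t-\E Z_t).
\]
The bound on $\E Z_t$ in Lemma \ref{lem} gives, uniformly in $\tau$,
\begin{equation}\label{cusum}
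\sqrt{V_n}\,B_n(\tau,x)=W_n(\tau,x)-\frac{[n\tau]}nW_n(1,x)
+O\bigl(\sqrt{n/m}\bigr),
\end{equation}
with a deterministic remainder. The lemma, (\ref{bounds}) and independence over
$t$ also give
\begin{equation}\label{var}
c\bar v\le\mu_n\le C\bar v,\qquad
\Var\bigl(\overline{Z^2}\bigr)\le C\bar v/n,\qquad
\E\bigl[(\overline Z)^2\bigr]\le C/n .
\end{equation}

\emph{Finitely many points.} Fix $x_1,\dots,x_k\in\mathcal Y$. By the lemma,
$\Cov(Z_t(x_i),Z_t(x_j))=\Gamma_t(x_i,x_j)+o(1)$ uniformly in $t$, and the
fourth moments are bounded. By the invariance principle,
$(W_n(\cdot,x_i))_{i\le k}$ converges to a Brownian motion with covariance
matrix $(\Gamma(x_i,x_j))$. Also $\mu_n(x_i)\to\Gamma(x_i,x_i)>0$, and by
(\ref{var}) $V_n(x_i)$ has the same limit in probability. From (\ref{cusum})
and Assumption 4 we get
\begin{equation}\label{fidi}
(B_n(\cdot,x_i))_{i\le k}\Longrightarrow(B(\cdot,x_i))_{i\le k}.
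\end{equation}
For $k=1$ only the hypothesis of (a) was used, so (a) is proved.

\emph{The truncated integral.} For $M>0$ let $S_n^M=\int w\,(A_n\wedge M)$ and
$S^M=\int w\,(A\wedge M)$. The weight is integrable because $\mathcal Y$ is
bounded. By (\ref{fidi}) and dominated convergence, for every $k$,
\[
\E(S_n^M)^k=\int_{\mathcal Y^k}\E\prod_{i=1}^kw(x_i)(A_n(x_i)\wedge M)\,
dx_1\cdots dx_k\longrightarrow\E(S^M)^k .
\]
These variables are bounded by $M\int|w|$, so $S_n^M\xrightarrow{d}S^M$.

\emph{Removing the truncation.} The Cauchy--Schwarz inequality gives
$A_n(x)\le\sqrt n$ for every $x$. Let $\delta(x)\ge1/n$. By (\ref{var}) and
(\ref{bounds}),
\[
\PP(V_n<\mu_n/2)\le\PP\bigl(\overline{Z^2}<3\mu_n/4\bigr)
+\PP\bigl((\overline Z)^2>\mu_n/4\bigr)\le\frac C{n\bar v}\le\frac C{n\delta}.
\]
Outside this event, (\ref{cusum}) gives $A_n\le\zeta+C\sqrt{n/(m\delta)}$ with
$\zeta=C\bar v^{-1/2}\sup_\tau|W_n(\tau,x)|$. Doob's inequality gives
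$\E\zeta^2\le C$, and $(\zeta-M)^+\le\zeta^2/M$. Hence, on all of $\mathcal Y$,
\[
\E(A_n-M)^+\le\frac CM+C\sqrt{\frac n{m\delta}}\,\ind{\delta\ge1/n}+C\varphi_n,
\qquad \varphi_n=\min\Bigl(\sqrt n,\frac1{\sqrt n\,\delta}\Bigr).
\]
Integrate against $|w|$. The second term tends to zero by (\ref{weight}). So
does the third: since $\int\varphi_n^2\le4$, for every $\varepsilon>0$ we have
\[
\int|w|\varphi_n\le2\Bigl(\int_{\{\delta<\varepsilon\}}w^2\Bigr)^{1/2}
+\frac1{\varepsilon\sqrt n}\int|w| .
\]
Thus $\limsup_n\E|S_n(w)-S_n^M|\le(C/M)\int|w|$. The same bound holds for
$\E|S(w)-S^M|$, because $\E B_\infty^2<\infty$. Letting $M\to\infty$ proves
(b).\cqfd

\begin{remark}
If the data have the same law at all dates, the remainder in (\ref{cusum}) is
zero. Condition (\ref{weight}) is then not needed.
\end{remark}

\section{Study of the limit}

Each $A(x)$ has the law of $B_\infty$, but these variables are not equal to one
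another. The last step of the proof in \cite{bgp} integrates them as if they
were. The authors do point out the dependence between different points in their
simulation section, where they turn to a bootstrap.

\begin{proposition}\label{prop}
In Theorem \ref{main}(b), let the panels be independent and let $w\ge0$ with
$\int w>0$. Then $S(w)$ has the same mean as $B_\infty\int w$ and a strictly
smaller variance.
\end{proposition}

\paragraph{Proof}
By Fubini's theorem the means agree, and
\[
\Var\Bigl(B_\infty\int w\Bigr)-\Var S(w)
=\frac12\iint w(x)w(y)\,\E(A(x)-A(y))^2\,dx\,dy .
\]
Let $x<y$, $p=G_t(x)$ and $q=G_t(y)$. By (\ref{indep}) and Assumption 2,
\[
\frac{\Gamma_t(x,y)^2}{\Gamma_t(x,x)\Gamma_t(y,y)}=\frac{p(1-q)}{q(1-p)}
\le\frac pq\le1-\gamma_2(y-x).
\]
Averaging over $t$ with the Cauchy--Schwarz inequality gives $\rho(x,y)^2<1$.
We can then write $B(\cdot,y)=\rho B(\cdot,x)+\sqrt{1-\rho^2}\,B'$, where $B'$
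is a Brownian bridge independent of $B(\cdot,x)$. It follows that
$A(y)\ge\sqrt{1-\rho^2}\,\sup|B'|-A(x)$. Since $\sup|B'|$ is unbounded,
$A(y)>A(x)$ with positive probability. The double integral is therefore
positive.\cqfd

\paragraph{A counterexample.}
Let all observations be independent and uniform on $(0,1)$, so that $h(x)=x$.
Take $N_x=N_y=n^2$ and $w=1$ on $(0,1)$. Assumptions 1, 2, 3$'$ and 4 hold, and
so do the hypotheses of Proposition \ref{prop}. Hence $S_n(w)$ converges to a
law different from that of $B_\infty$. Theorem \ref{printed} thus fails when
Assumption 3 is replaced by Assumption 3$'$.

\paragraph{Dependence over time.}
In the same example, let each even date repeat the data of the preceding date.
Assumptions 1, 2, 3$'$ and 4 still hold. Now $A_{2n}(x)$ is exactly $\sqrt2$
times the statistic computed from the $n$ odd dates, so it converges to
$\sqrt2B_\infty$. Some condition on dependence over time is therefore needed
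even for part (a).

\section{Concluding remarks}

The theorem of \cite{bgp} is vacuously true as printed and false after the
natural repair. Its Brownian bridge limit is correct at each fixed point, while
the integrated statistic converges to an integral over correlated bridges. One
moment lemma and the invariance principle give the pointwise result, and a
truncation gives the integral. The quantile central limit theorem, the
characteristic functions, the Gaussian representation and Assumption 1 are not
used.

The corrected theorem has hypotheses that are absent from \cite{bgp}. These are
Assumptions 5 and 6 and, for the integral, the convergence of the cross
covariances and condition (\ref{weight}). We do not claim that they are the
weakest possible. In particular, serially dependent panels and the degenerate
pairing $X_{i,t}=h(Y_{i,t})$ are not covered.

\end{document}
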